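# Simulating Generalized Matroids and Their Parallel Extensions by Stable Marriage: A Gammoid Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Yokoi's model of stable matchings with lower quotas, every agent ranks its contracts and has a generalized matroid of feasible sets. We ask when such an agent can be replaced by a market of ordinary one-to-one agents. The replacement must preserve the stable matchings in every surrounding market, up to a final check of the lower quotas.

We prove that this is possible for all parallel extensions of a generalized matroid, under all rankings, if and only if its lower extension is a gammoid. In particular, laminar classified stable matching reduces agent by agent to stable marriage with parallel edges, whereas the choice of a forest in a four-vertex multigraph in general does not. For bounded generalized polymatroids and the stable allocation model of Baïou and Balinski, the corresponding condition is that the lower extension is the polymatroid of a flow network. We also give an ordered matroid on seven elements that cannot be simulated even by matroid agents, if these are all representable over one field of characteristic other than two.

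## 1 Introduction

A college in the model of Gale and Shapley [11] can be replaced by its seats, which turns college admission into stable marriage. Cechlárová and Fleiner [5] found local replacements of this kind for many-to-many markets. Each such replacement is built from the data of one agent and works whatever the other agents want.

Later models allow much richer agents. Fleiner [8] gave each agent an ordered matroid. Huang [12] imposed upper and lower quotas on a laminar family of classes, and Fleiner and Kamiyama [9] treated these quotas by matroids. Yokoi [22] extended the theory to generalized matroids (g-matroids), and to generalized polymatroids (g-polymatroids), which also cover the stable allocations of Baïou and Balinski [2]. Iwata and Yokoi [16] gave an algorithm for the polymatroid case. The analysis in [22] passes to the *lower extension* of each feasible region, which is its downward closure. Either all stable matchings of the extended market meet the lower quotas or none does.

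Whenever they have a stable matching, these models retain the lattice structure and the rural hospital theorem of stable marriage. One possible explanation is that every agent in them behaves like a stable marriage market. To our knowledge this possibility has not been examined. It is not settled by Blair's theorem [4] that every finite distributive lattice comes from stable marriage, since that theorem describes one complete market, whereas a replacement must work in all markets.

The closest earlier results concern cardinal models. Ostrovsky and Paes Leme [20] showed that some gross substitutes valuations do not arise from assignment problems, and Husić, Loho, Smith and Végh [14] obtained a stronger separation for valuated matroids. Živný, Cohen and Jeavons [23] showed that some submodular functions are not minimum cut functions. In these settings a gadget optimizes over all its matchings or cuts. A stable marriage gadget uses only its stable matchings, and an exchange along an alternating path need not preserve stability. Thus the matroid it simulates can differ from the matroid defined by its graph.

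We determine which constraints can be simulated when each element may have several parallel copies. Such copies occur when an applicant can be hired under any one of several contracts. Our results are as follows.

**Simulation of Generalized Matroids** All parallel extensions of a g-matroid, under all orders, can be simulated by stable marriage if and only if its lower extension is a gammoid (Theorem 6.5). Here a stable marriage instance may have parallel edges.

The "if" part is an auction. It reduces the models of [9, 12] and both examples of [22] to stable marriage in polynomial time, with one final check of the lower quotas (Corollary 4.3). The use of parallel contracts as prices goes back to Crawford and Knoer [6]. Related constructions appear in Kavitha [17] and in Huang and Kobayashi [13].

The "only if" part is our main contribution. Following Mayr and Subramanian [18] and Feder [7], we regard a market as a network of gates. We show that, on any finite set of inputs, these gates act by uncrossing. With many parallel copies, we find one level of copies at which all uncrossing steps can be read as flows in a single network. This network represents the matroid. No bound on the size of the gadget is assumed.

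**Simulation of Generalized Polymatroids** Consider a bounded g-polymatroid in the nonnegative orthant. All its parallel extensions, under all orders, can be simulated in the model of Baïou and Balinski if and only if its lower extension is the polymatroid of a flow network (Theorem 6.6).

**An Obstruction without Parallel Elements** We do not characterize simulation for a single ordered matroid. We do show that it can fail without parallel copies. One ordering of the Fano matroid cannot be simulated by any market of matroids representable over a common field of characteristic other than two (Theorem 7.3).

Section 2 collects the definitions, and Section 3 formulates simulation. Section 4 builds gadgets from networks. Sections 5 and 6 prove the converse, and Section 7 treats the Fano matroid. Standard network transformations are given in Appendix A.

## 2 Generalized Polymatroids and Gammoids

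For $x\in\mathbf R^S$ and $A\subseteq S$, we write $x(A)=\sum_{e\in A}x(e)$ and $|x|=x(S)$. The characteristic vectors of $A$ and $\{e\}$ are $\chi_A$ and $\chi_e$. We put $\alpha^+=\max\{\alpha,0\}$.

### 2.1 Ordered Generalized Polymatroids

Throughout, a g-polymatroid $Q\subseteq\mathbf R_+^S$ is nonempty and bounded; see [10] for background. We need only the following facts from [22, Sections 5 and 6].

The lower extension
$$\mathrm L(Q)=\{\,x\in\mathbf R^S_+\mid x\le x'\text{ for some }x'\in Q\,\}$$
is a polymatroid. That is, it equals $\{x\ge0\mid x(A)\le f(A)\ (\forall A\subseteq S)\}$ for the monotone submodular function $f(A)=\max_{x\in Q}x(A)$.

Let $\succ$ be a total order on $S$. For an *offer* $y\in\mathbf R_+^S$, the *choice* $C(y)$ is computed greedily. Starting from zero, raise each coordinate in the order $\succ$ as far as possible while remaining in $\mathrm L(Q)$ and below $y$. We call $y$ *admissible* if some point of $Q$ is at most $y$. In that case $C(y)$ belongs to $Q$ and is its optimal point below $y$.

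Let $x^{\succeq e}$ be obtained from $x$ by setting to zero all coordinates worse than $e$. We say that $x\in \mathrm L(Q)$ *dominates* $e$ if $x^{\succeq e}+\varepsilon\chi_e\notin\mathrm L(Q)$ for all $\varepsilon>0$. The greedy rule gives the following.

**Observation 2.1.** We have $x=C(y)$ if and only if $x\in\mathrm L(Q)$, $x\le y$, and $x$ dominates every $e$ with $x(e)<y(e)$. ■

We identify a g-matroid with the convex hull of the characteristic vectors of its feasible sets. Its lower extension is then a matroid. An independent set $X$ dominates each of its own elements, and it dominates $e\notin X$ exactly when $e$ is spanned by the elements of $X$ better than $e$.

### 2.2 Parallel Extensions

Let $\tau\colon S'\to S$ be a surjection. The corresponding *parallel extension* of $Q$ is the g-polymatroid
$$Q^\tau=\{\,x\in\mathbf R_+^{S'}\mid (x(\tau^{-1}(e)))_{e\in S}\in Q\,\}.$$
It satisfies $\mathrm L(Q^\tau)=\mathrm L(Q)^\tau$. For a g-matroid, a feasible set of $Q^\tau$ consists of one copy of each element of a feasible set of $Q$.

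A *$T$-level extension* is the parallel extension on $S\times\{0,1,\dots,T\}$, with any order such that $(e,\ell)\succ(e',\ell')$ whenever $\ell>\ell'$. It describes an employer who can hire each applicant at one of $T+1$ salaries and prefers cheaper contracts.

### 2.3 Gammoids and Flow Polymatroids

A *network* $D$ consists of a digraph with a sink and a set $W$ of other vertices, finite arc bounds $0\le l\le u$, and a map $\sigma\colon S\to W$. Let $Q(D)$ be the set of $x\in\mathbf R_+^S$ for which some flow within the bounds has net outflow $x(\sigma^{-1}(v))$ at every $v\in W$. When $l=0$, this set is a polymatroid [19], and we call it a *flow polymatroid*.

A matroid on $S$ is a *gammoid* if there are a digraph on a vertex set $V\supseteq S$ and a set $V_0\subseteq V$ with the following property: a subset of $S$ is independent exactly when it can be linked into $V_0$ by vertex-disjoint paths.

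We use a bipartite description of both classes. Take a bipartite graph $(I,J;F)$, quotas $c\in\mathbf R_+^{I\cup J}$, and a map $\pi\colon S\to J$. Write $\delta(v)$ for the edges of $F$ at $v$. A *witness* for $x\in\mathbf R^S_+$ is a vector $z\in\mathbf R_+^F$ with
$$z(\delta(i))=c(i)\quad(i\in I),\qquad z(\delta(j))+x(\pi^{-1}(j))\le c(j)\quad(j\in J).$$
These data form a *presentation* of a polymatroid $P$ if $P$ is the set of vectors that have a witness. Replacing $\pi$ by $\pi\circ\tau$ gives a presentation of $P^\tau$.

The next two propositions are proved in Appendix A.

**Proposition 2.2.** A polymatroid is a flow polymatroid if and only if it has a presentation. For a matroid, the following are equivalent: it is a gammoid; it has a presentation with integer quotas; it has a presentation with all quotas equal to one.

**Proposition 2.3.** Suppose that a nonempty family of subsets of $S$ is given in one of the following ways [22, Examples 2.2 and 2.3].

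1. It consists of the sets meeting integer upper and lower quotas on a laminar family.
2. It consists of the sets assignable to divisions, where each division has a set of acceptable elements and integer upper and lower quotas.

Then a presentation of its lower extension with all quotas equal to one can be found in polynomial time.

## 3 Simulation by Classical Markets

### 3.1 Model Formulation

A *market* is a bipartite graph with sides $I,J$ and edge set $E$, in which parallel edges are allowed. Each agent $k\in I\cup J$ has an ordered g-polymatroid $(E_k,Q_k,\succ_k)$ on its incident edges. We write $x_k$ for the restriction of $x$ to $E_k$.

**Definition 3.1.** A vector $x\in\mathbf R^E_+$ is *stable* if $x_k\in Q_k$ for every $k$, and every edge is dominated by $x_k$ at one of its ends $k$. ■

By Observation 2.1, this is Definition 7.1 of [22]. For g-matroids and 0–1 vectors it is Definition 4.1 of [22].

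An agent $v$ is *classical* if $Q_v=\{x\ge0\mid |x|\le c(v)\}$ for a quota $c(v)\ge 0$. It is *full* if $|x_v|=c(v)$. It dominates an edge $a$ exactly when its quota is filled by edges at least as good as $a$.

**Definition 3.2.** A *gadget* on $S$ is a market of classical agents with an additional set $S$ of *terminal* edges. Each terminal has only one end, which lies in $J$ and ranks it together with its other edges. For an offer $y$, a nonnegative vector $x$ on all edges is *$y$-stable* if the following hold.

1. It respects all quotas, and $x|_S\le y$.
2. Every nonterminal edge is dominated at one of its ends.
3. Every terminal $e$ with $x(e)<y(e)$ is dominated at its end.

The gadget *simulates* $(S,Q,\succ)$ if $x|_S=C(y)$ whenever $y$ is admissible and $x$ is $y$-stable. ■

We treat two settings together. The *real setting* is the one just described. In the *binary setting*, all feasible regions are g-matroids, all offers and allocations are 0–1 vectors, and all quotas in a gadget equal one. We then speak of a *marriage gadget*.

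### 3.2 Gadgets as Networks of Gates

Fix a gadget and a finite set $\Omega$ of offers, ordered componentwise. Let $K_0$ be at least every quota and every entry of these offers. In the binary setting take $K_0=1$.

Each edge $a$ with an end $j\in J$ has variables $q_a$ and $t_a$. They record the amount rejected on $a$ and the load of $j$ on edges at least as good as $a$. If $a$ also has an end $i\in I$, it has variables $p_a$ and $s_a$. They record the amount proposed on $a$ and the quota of $i$ remaining after $a$. For a terminal $a$, we set $p_a=y(a)$.

Let $s_a^-$ be the $s$-variable of the edge just before $a$ in the list of $i$, or $c(i)$ if there is none. Let $t_a^-$ be the $t$-variable of the edge just before $a$ in the list of $j$, or $0$ if there is none. Consider the equations
$$p_a=\min\{s_a^-+q_a,\ K_0\},\qquad s_a=(s_a^-+q_a-K_0)^+ \tag{1}$$
for nonterminal edges, and
$$t_a=\min\{t_a^-+p_a,\ c(j)\},\qquad q_a=(t_a^-+p_a-c(j))^+ \tag{2}$$
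for all edges.

**Lemma 3.3.** For each $y\in\Omega$ one can choose a nonnegative solution of (1) and (2) so that every variable is nondecreasing in $y$ and $x=p-q$ is $y$-stable. In the binary setting these solutions are integral.

*Proof.* The right-hand sides map the box given by $p_a,q_a\in[0,K_0]$, $s_a\in[0,c(i)]$ and $t_a\in[0,c(j)]$ into itself. They are nondecreasing in the variables and in $y$. By Tarski's theorem there is a least fixed point, and it is nondecreasing in $y$. In the binary setting, apply the theorem to the integer points of the box.

The equations give $x(a)=t_a-t_a^-\ge0$, and also $x(a)=s_a^--s_a$ for nonterminal $a$. Hence $x$ respects the quotas, and $x|_S\le y$. If $q_a>0$, then $t_a=c(j)$, so $a$ is dominated at $j$. If $q_a=0$ and $a$ is nonterminal, then $s_a=0$, so $a$ is dominated at $i$. If $q_a=0$ and $a$ is a terminal, then $x(a)=y(a)$. □

### 3.3 Replacement of an Agent

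To *replace* an agent $k$ by a gadget on $E_k$, delete $k$ and attach its edges as the terminals. The side of the gadget carrying the terminals is placed on the side of $k$.

**Proposition 3.4.** A gadget simulates $(E_k,Q_k,\succ_k)$ if and only if the following holds in every market containing $k$: a vector $x$ is stable exactly when $x_k\in Q_k$ and $x$ extends to a stable vector after the replacement.

*Proof.* Suppose that the gadget simulates $k$, and let $x_k\in Q_k$. For $A\subseteq E_k$, put $y_A=x_k+\chi_A$ in the real setting and $y_A=x_k\vee\chi_A$ in the binary setting. This offer is admissible. Note that in the binary setting an edge with $x(e)=1$ is automatically dominated, both by $k$ and in the gadget.

If $x$ is stable, let $A$ be the set of edges dominated by $x_k$. Then $C(y_A)=x_k$ by Observation 2.1. Lemma 3.3 supplies a $y_A$-stable vector. It agrees with $x_k$ on the terminals and dominates every edge of $A$, so it extends $x$ to a stable vector.

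If $x$ has a stable extension, let $A$ be the set of terminals dominated in the gadget. The part of the extension in the gadget is $y_A$-stable, so $C(y_A)=x_k$. Thus $x_k$ dominates every edge of $A$, and $x$ is stable.

For the converse, take an admissible $y$ and give each $e\in E_k$ a private classical partner with quota $y(e)$. Then $C(y)$ is stable in this market. After the replacement, the stable vectors are exactly the $y$-stable ones, so one of these restricts to $C(y)$. By the rural hospital theorem [1] (see [22, Theorem 7.2]), each private partner receives the same amount in all of them. □

## 4 Gadgets from Presentations

### 4.1 An Auction Gadget

Let $(I,J;F),c,\pi$ be a presentation of a polymatroid $P$ on $S=\{e_1\succ\dots\succ e_n\}$. Put $N=|I|+1$ and $m=(n+1)N$.

The gadget has agents $I\cup J$ and quotas $c$. Each edge of $F$ is replaced by $m+1$ copies with *prices* $0,1,\dots,m$. The terminal $e_k$ is attached to $\pi(e_k)$ and has price $\gamma(e_k)=(n+1-k)N$. Agents in $I$ prefer lower prices, and agents in $J$ prefer higher prices. Ties are broken arbitrarily.

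Fix an offer $y$ and a $y$-stable vector $x$. An edge is *used* if $x$ is positive on it. Let $z\in\mathbf R^F_+$ be obtained by summing $x$ over copies. We assign prices to the agents as follows.

- For $i\in I$, put $\gamma(i)=m+1$ if $i$ is not full. Otherwise $\gamma(i)$ is the largest price of a used edge at $i$, or $0$ if there is none.
- For $j\in J$, put $\gamma(j)=-1$ if $j$ is not full. Otherwise $\gamma(j)$ is the smallest price of a used edge at $j$, or $m$ if there is none.

An edge of price less than $\gamma(i)$ is not dominated at $i$. An edge of price greater than $\gamma(j)$ is not dominated at $j$.

**Lemma 4.1.** Let $z'$ be a witness for $x'\in P$. Suppose that $v\in I$ is not full, or that $v\in J$ satisfies $z'(\delta(v))<z(\delta(v))$. Then there is $j\in J$ with $\gamma(v)<\gamma(j)+N$ such that $j$ is not full or carries a terminal $e'$ with $x(e')>x'(e')$.

*Proof.* For $ij\in F$ we have $\gamma(i)\le\gamma(j)+1$, since otherwise the copy of price $\gamma(j)+1$ is dominated at neither end. If $z(ij)>0$, then also $\gamma(j)\le\gamma(i)$.

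Form a digraph with an arc $i\to j$ for every $ij\in F$, and an arc $j\to i$ whenever $z(ij)>0$. Along a simple path, $\gamma$ decreases by at most $|I|<N$ in total.

Regard $z'-z$ as a flow in this digraph. Its net outflow is positive at $v$ and nonnegative throughout $I$. By flow decomposition, there is a path from $v$ to some $j\in J$ with $z(\delta(j))<z'(\delta(j))$. If $j$ is full, then $x(\pi^{-1}(j))>x'(\pi^{-1}(j))$. □

**Proposition 4.2.** The gadget simulates $(S,P,\succ)$. Hence it simulates $(S,Q,\succ)$ for every $Q$ with $\mathrm L(Q)=P$.

*Proof.* Suppose that some $i\in I$ is not full, and apply Lemma 4.1 with $x'=0$. The resulting $j$ has $\gamma(j)\le nN$, so $m+1<nN+N=m$, a contradiction. Thus $z$ is a witness for $x|_S$, and $x|_S\in P$.

Let $e$ be a terminal with $x(e)<y(e)$, and suppose that $x'=(x|_S)^{\succeq e}+\varepsilon\chi_e$ has a witness $z'$ for some $\varepsilon>0$. The agent $v=\pi(e)$ dominates $e$. Hence $v$ is full, $\gamma(v)\ge\gamma(e)$, and $v$ uses no terminal worse than $e$. It follows that $z'(\delta(v))<z(\delta(v))$.

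Take $j$ from Lemma 4.1. It is not full or uses a terminal worse than $e$. In both cases $\gamma(j)\le\gamma(e)-N$, which contradicts $\gamma(e)\le\gamma(v)<\gamma(j)+N$. Therefore $x|_S$ dominates $e$, and Observation 2.1 gives $x|_S=C(y)$. □

### 4.2 Reduction of Classified Stable Matching

**Corollary 4.3.** Suppose that every agent of a market has one of the two forms in Proposition 2.3. In polynomial time one can replace the agents, independently of each other, to obtain a stable marriage instance with parallel edges. Restrict its stable matchings to the original edges. Then one of the following holds.

- These restrictions are exactly the stable matchings of the original market.
- None of them is feasible, and the original market has no stable matching.

*Proof.* Propositions 2.3 and 4.2 give marriage gadgets of polynomial size for the lower extensions. By repeated use of Proposition 3.4, the restrictions are the stable matchings of the market of lower extensions. The two alternatives follow from [22, Theorems 4.5 and 4.7]. □

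## 5 Uncrossing in Gadgets

We now derive a property of every choice function that has a gadget.

Let $\Omega$ be a finite set of offers. A subset $U\subseteq\Omega$ is an *up-set* if $y\in U$ and $y\le y'\in\Omega$ imply $y'\in U$. Consider the real vector space with a basis vector $[U]$ for each nonempty up-set, and put $[\emptyset]=0$. For a nondecreasing function $w\colon\Omega\to\mathbf R_+$ and up-sets $U,V$, define
$$\langle w\rangle=\int_0^\infty[\{y\mid w(y)>\theta\}]\,d\theta,\qquad \partial(U,V)=[U\cup V]+[U\cap V]-[U]-[V].$$
We write $\alpha\sqsubseteq\beta$ if $\beta-\alpha$ is a nonnegative combination of vectors $\partial(U,V)$. In the binary setting, the functions are integer-valued and we require integer coefficients.

**Lemma 5.1.** For nondecreasing $u,v\colon\Omega\to\mathbf R_+$ and a constant $c\ge0$,
$$\langle u\rangle+\langle v\rangle\ \sqsubseteq\ \langle u+v\rangle=\langle\min\{u+v,c\}\rangle+\langle(u+v-c)^+\rangle .$$

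*Proof.* The equality follows by cutting the integral at $\theta=c$.

Consider the vectors $\beta\ge0$ with $\langle u\rangle+\langle v\rangle\sqsubseteq\beta$. They all satisfy $\sum_U\beta(U)\chi_U=u+v$, so they form a nonempty compact set. Choose one that maximizes $\sum_U\beta(U)|U|^2$. If its support contained incomparable sets $U,V$, then adding $\min\{\beta(U),\beta(V)\}\,\partial(U,V)$ would increase this sum. Hence the support is a chain, which forces $\beta=\langle u+v\rangle$. □

For $e\in S$, define functions on $\Omega$ by $o_e(y)=y(e)$ and $r_e(y)=y(e)-C(y)(e)$. They give the offered and rejected amounts. We write $|C|$ for the function $y\mapsto|C(y)|$.

**Proposition 5.2.** Suppose that a gadget simulates $(S,Q,\succ)$ and that all offers in $\Omega$ are admissible. Then $r_e$ and $|C|$ are nondecreasing, and
$$\sum_{e\in S}\langle o_e\rangle\ \sqsubseteq\ \langle|C|\rangle+\sum_{e\in S}\langle r_e\rangle .$$

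*Proof.* Delete isolated agents, and regard the variables of Lemma 3.3 as nondecreasing functions on $\Omega$. For a terminal $e$ we have $p_e=o_e$ and $q_e=r_e$. Applying Lemma 5.1 to (1) and (2) gives
$$\langle s_a^-\rangle+\langle q_a\rangle\sqsubseteq\langle p_a\rangle+\langle s_a\rangle,\qquad \langle t_a^-\rangle+\langle p_a\rangle\sqsubseteq\langle t_a\rangle+\langle q_a\rangle .$$
Let $w_v$ be the last $s$-variable of $v$ if $v\in I$, and its last $t$-variable if $v\in J$. Summing all these relations and cancelling, we obtain
$$c(I)[\Omega]+\sum_e\langle o_e\rangle\ \sqsubseteq\ \sum_v\langle w_v\rangle+\sum_e\langle r_e\rangle .$$
The unused quotas of $I$ and the loads of $J$ add up to $\sum_vw_v=c(I)+|C|$. Thus $|C|$ is nondecreasing, and Lemma 5.1 gives $\sum_v\langle w_v\rangle\sqsubseteq c(I)[\Omega]+\langle|C|\rangle$. □

## 6 Presentations from Gadgets

Let $P=\mathrm L(Q)$ have defining function $f$, and put $n=|S|$. Let $\mathcal B$ be the set of vertices of the base polytope $\{x\in P\mid |x|=f(S)\}$. In Sections 6.1 and 6.2, we assume that a gadget simulates a $T$-level extension of $Q$, where $T\ge2$.

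### 6.1 Test Offers

Put $K=\max\{1,\max_e f(\{e\})\}$, so that $K=1$ in the binary setting. Let $\Omega$ consist of the following offers.

- For $A\subseteq S$, the offer $h_A$ equals $K$ on level $0$ and on $A\times\{1,\dots,T\}$, and is zero elsewhere.
- For $1\le\ell\le T-1$ and $b\in\mathcal B$, the offer $g_{\ell,b}$ equals $K$ below level $\ell$, equals $b$ on level $\ell$, and is zero above it.

The offers $h_A$ will provide the cuts of a network, and the offers $g_{\ell,b}$ will provide its flows. All of them are admissible because of level $0$. The greedy rule gives their choices.

**Observation 6.1.** The choice from $g_{\ell,b}$ equals $b$ on level $\ell$ and is zero elsewhere. The choice from $h_A$ has total $f(A)$ on level $T$, has total $f(S)-f(A)$ on level $0$, and is zero elsewhere. ■

In particular $|C|=f(S)$ on $\Omega$. By Proposition 5.2, there are weights $\zeta(U,V)\ge0$, integral in the binary setting, such that
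$$f(S)[\Omega]+\sum_{e\in S}\sum_{k=0}^T\bigl(\langle r_{e,k}\rangle-\langle o_{e,k}\rangle\bigr)=\sum_{\{U,V\}}\zeta(U,V)\,\partial(U,V). \tag{3}$$

The *trace* of an up-set $U$ is $\operatorname{tr}U=\{A\subseteq S\mid h_A\in U\}$. A pair $\{U,V\}$ is *crossing* if neither trace contains the other. We say that $U$ *splits* level $\ell$ if it contains $g_{\ell,b}$ for some but not all $b\in\mathcal B$.

The next proof adapts the distance argument of Feder [7].

**Lemma 6.2.** There is a level $\ell\in\{1,\dots,T-1\}$ such that the crossing pairs with a member splitting $\ell$ have total weight at most
$$\eta=\frac{4^nf(S)}{T-1}.$$

*Proof.* For distinct $A,A'\subseteq S$, consider the linear functional that sends $[U]$ to $1$ if $h_A,h_{A'}\in U$, and to $0$ otherwise. It sends $\langle w\rangle$ to $\min\{w(h_A),w(h_{A'})\}$. Since $r_{e,k}\le o_{e,k}$, its value on the left-hand side of (3) is at most $f(S)$.

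Its value on $\partial(U,V)$ is nonnegative. It equals $1$ if one of the two traces contains $A$ but not $A'$ and the other contains $A'$ but not $A$. Every crossing pair has this property for some $\{A,A'\}$. Summing over these choices shows that the crossing pairs have total weight at most $4^nf(S)/2$.

We have $g_{\ell,b}\le g_{\ell',b'}$ whenever $\ell<\ell'$. Hence an up-set splits at most one level, and each pair is counted at no more than two levels. Averaging over the $T-1$ levels proves the lemma. □

### 6.2 A Network on the Traces

Let $\Lambda$ be the set of all families of subsets of $S$. It does not depend on $T$ or on the gadget. For $A\subseteq S$, $e\in S$ and $b\in\mathcal B$, put
$$\Lambda_A=\{\lambda\in\Lambda\mid A\in\lambda\},\qquad \lambda_e=\{A\subseteq S\mid e\in A\},\qquad \tilde b=\sum_{e\in S}b(e)\chi_{\lambda_e}\in\mathbf R^\Lambda .$$
Let $\mathcal K\subseteq\mathbf R^\Lambda$ be the cone generated by the vectors $\chi_\mu-\chi_\lambda$ with $\lambda\subsetneq\mu$.

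**Lemma 6.3.** There are vectors $d\in\mathbf R^\Lambda$ and $\varepsilon_b\in\mathbf R^\Lambda$ $(b\in\mathcal B)$ with $\|\varepsilon_b\|_1\le4\eta$ such that
$$d(\Lambda_A)=f(A)\quad(\forall A\subseteq S),\qquad d-\tilde b-\varepsilon_b\in\mathcal K\quad(\forall b\in\mathcal B). \tag{4}$$
In the binary setting $d$ is integral, and all $\varepsilon_b$ vanish if $\eta<1$.

*Proof.* Take $\ell$ from Lemma 6.2. For $b\in\mathcal B$, let $\psi_b$ be the linear map that sends $[U]$ to $\chi_{\operatorname{tr}U}\in\mathbf R^\Lambda$ if $g_{\ell,b}\in U$, and to $0$ otherwise. Then
$$\psi_b\langle w\rangle=\int_0^{w(g_{\ell,b})}\chi_{\{A\,\mid\, w(h_A)>\theta\}}\,d\theta .$$
We apply $\psi_b$ to both sides of (3).

On the left-hand side, Observation 6.1 gives the contribution of each level $k$.

- For $k=T$, both $o_{e,k}$ and $r_{e,k}$ vanish at $g_{\ell,b}$, so the contribution is zero.
- For $1\le k\le T-1$, both functions equal $K$ at $h_A$ if $e\in A$, and equal zero there otherwise. Thus $(e,k)$ contributes $-C(g_{\ell,b})(e,k)\,\chi_{\lambda_e}$. These contributions sum to $-\tilde b$.
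- For $k=0$, both functions equal $K$ at $g_{\ell,b}$, so the contribution does not depend on $b$.

The image of the left-hand side is therefore $d_0-\tilde b$, where
$$d_0=(f(S)-nK)\chi_{2^S}+\sum_{e\in S}\int_0^K\chi_{\{A\,\mid\, r_{e,0}(h_A)>\theta\}}\,d\theta .$$
Since $\sum_er_{e,0}(h_A)=nK-f(S)+f(A)$, we have $d_0(\Lambda_A)=f(A)$.

On the right-hand side, consider a pair $\{U,V\}$ with traces $\lambda,\mu$. If $g_{\ell,b}$ belongs to neither set, then $\psi_b\partial(U,V)=0$. If it belongs to $U$ alone, the image is $\chi_{\lambda\cup\mu}-\chi_\lambda\in\mathcal K$, and likewise for $V$. If it belongs to both, the image is
$$\Delta(U,V)=\chi_{\lambda\cup\mu}+\chi_{\lambda\cap\mu}-\chi_\lambda-\chi_\mu .$$
This vector vanishes unless the pair is crossing. Its norm is at most $4$, and its entries sum to zero on every $\Lambda_A$.

Call a crossing pair *fixed* if $g_{\ell,b}\in U\cap V$ for all $b\in\mathcal B$. Define
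$$d=d_0-\sum_{\{U,V\}\text{ fixed}}\zeta(U,V)\Delta(U,V).$$
Let $\varepsilon_b$ be the sum of $\zeta(U,V)\Delta(U,V)$ over the remaining crossing pairs with $g_{\ell,b}\in U\cap V$. Then (4) holds. Each pair in the last sum has a member splitting $\ell$, so $\|\varepsilon_b\|_1\le4\eta$.

In the binary setting, $d_0$ and $\zeta$ are integral. If also $\eta<1$, every pair counted in Lemma 6.2 has weight zero. □

**Lemma 6.4.** If $d$ satisfies (4) with all $\varepsilon_b=0$, then $P$ has a presentation. Its quotas are integers if $d$ is integral.

*Proof.* For each $b\in\mathcal B$, write
$$d-\tilde b=\sum_{\lambda\subsetneq\mu}\varphi_b(\lambda,\mu)(\chi_\mu-\chi_\lambda),\qquad\varphi_b\ge0 .$$
Take an integer $M\ge\max_b|\varphi_b|$. Create vertices $i_\lambda\in I$ and $j_\lambda\in J$ for each $\lambda\in\Lambda$, and an edge $i_\lambda j_\mu$ whenever $\lambda\subseteq\mu$. Put
$$c(i_\lambda)=M,\qquad c(j_\lambda)=M+d(\lambda),\qquad\pi(e)=j_{\lambda_e}.$$

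For $b\in\mathcal B$, assign $\varphi_b(\lambda,\mu)$ to $i_\lambda j_\mu$ when $\lambda\ne\mu$, and assign the rest of the quota of $i_\lambda$ to $i_\lambda j_\lambda$. Together with $b$, this gives $j_\lambda$ a load of exactly $M+d(\lambda)$. So the quotas are nonnegative and $b$ has a witness. The vectors with a witness form a convex set that is downward closed in $\mathbf R^S_+$. Hence this set contains $P$.

Conversely, suppose that $x$ has a witness, and let $A\subseteq S$. The set $\{j_\lambda\mid\lambda\in\Lambda_A\}$ contains $\pi(A)$ and all neighbors of $\{i_\lambda\mid\lambda\in\Lambda_A\}$. Comparing the total quotas of these two sets gives $x(A)\le d(\Lambda_A)=f(A)$. Thus $x\in P$. □

### 6.3 Characterization of Simulable Constraints

We can now prove the main theorems.

**Theorem 6.5.** For a g-matroid on $n$ elements, the following are equivalent.

1. Its lower extension is a gammoid.
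2. Each of its parallel extensions, under every order, is simulated by a marriage gadget.
3. Some $T$-level extension with $T=n4^n+2$ is simulated by a marriage gadget.

*Proof.* Under condition 1, Proposition 2.2 gives a presentation with unit quotas, and hence one for every parallel extension. Proposition 4.2 yields condition 2, which implies condition 3.

Under condition 3 we have $\eta<1$, because $f(S)\le n$. Lemmas 6.3 and 6.4 give a presentation with integer quotas. By Proposition 2.2, the lower extension is a gammoid. □

**Theorem 6.6.** For a bounded g-polymatroid $Q\subseteq\mathbf R^S_+$, the following are equivalent in the real setting.

1. $\mathrm L(Q)$ is a flow polymatroid.
2. Each parallel extension of $Q$, under every order, is simulated by a gadget.
3. For infinitely many $T$, some $T$-level extension of $Q$ is simulated by a gadget.

*Proof.* The implications from 1 to 2 and from 2 to 3 follow as before.

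Assume condition 3. Consider the tuples $(\varepsilon_b)_{b\in\mathcal B}$ for which (4) has a solution $d$. They form a projection of a polyhedron, and hence a closed set, which does not depend on $T$. By Lemma 6.3, this set has points arbitrarily close to zero. It therefore contains zero. Lemma 6.4 and Proposition 2.2 give condition 1. □

The graphic matroid of $K_4$ is not a gammoid [21], so Theorem 6.5 has the following consequence.

**Corollary 6.7.** There is a four-vertex multigraph with an order on its edges whose greedy choice of a forest is not simulated by any marriage gadget. ■

## 7 Gadgets of Linear Matroids

We finally give a small explicit obstruction, which applies to a larger class of gadgets. Fix a field $\mathbb F$. An *$\mathbb F$-gadget* is defined like a marriage gadget, except that each agent may have any ordered matroid representable over $\mathbb F$. It has a $y$-stable set for every binary offer $y$, by Fleiner's theorem that two ordered matroids always have a kernel [8]. Every marriage gadget is an $\mathbb F$-gadget.

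### 7.1 A Rank Inequality

Let $(w_\omega)_{\omega\in\Omega}$ be a finite family of vectors over $\mathbb F$, and let $\rho$ be the rank function of its matroid. For $m\in\mathbf R^\Omega$, let $\hat\rho(m)$ be the maximum $m$-weight of a base. The function $\hat\rho$ is subadditive. For a family of sets $Z=(Z_\omega)_{\omega\in\Omega}$, put
$$\rho[Z]=\sum_e\rho(\{\omega\mid e\in Z_\omega\}).$$
Set operations and cardinalities of families are taken separately for each $\omega$.

Tensor products were used to obtain rank inequalities by Bérczi et al. [3]. We use them here for greedy choices.

**Lemma 7.1.** Let an ordered matroid be representable over $\mathbb F$, and let $X_\omega$ be its choice from $Y_\omega$. Then $\rho[Y]-\rho[Y\setminus X]\ge\hat\rho(|X|)$.

*Proof.* Let $\alpha$ be the linear map given by a representing matrix. The space $H=\sum_\omega\mathbb F^{Y_\omega}\otimes w_\omega$ has dimension $\rho[Y]$. We bound the image and kernel of $\alpha\otimes\mathrm{id}$ on $H$.

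The image is $\sum_\omega\alpha(\mathbb F^{Y_\omega})\otimes w_\omega$, and its summand for $\omega$ has dimension $|X_\omega|$. The summands indexed by a base of $\rho$ form a direct sum. Hence the image has dimension at least $\hat\rho(|X|)$.

For $e\in Y_\omega\setminus X_\omega$, there is a vector $u_{e,\omega}\in\ker\alpha$ supported on $Y_\omega$ whose worst nonzero coordinate is $e$. For each $e$, choose a maximal $\rho$-independent subset of $\{\omega\mid e\in Y_\omega\setminus X_\omega\}$. The corresponding vectors $u_{e,\omega}\otimes w_\omega$ lie in the kernel. They are linearly independent, as one sees from the worst element $e$ occurring in a supposed dependence. Hence the kernel has dimension at least $\rho[Y\setminus X]$. □

**Lemma 7.2.** The inequality of Lemma 7.1 holds for every ordered matroid simulated by an $\mathbb F$-gadget.

*Proof.* Let $F$ be the set of nonterminal edges. For each $\omega$, take a $Y_\omega$-stable set $X_\omega\cup Z_\omega$ with $Z_\omega\subseteq F$. Let $R_\omega$ be the set of edges in $F\setminus Z_\omega$ dominated at their end in $J$. Combine the agents of each side into one ordered matroid by a direct sum.

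Side $J$ chooses $X\cup Z$ from $Y\cup Z\cup R$. Lemma 7.1 gives
$$\rho[Y]-\rho[Y\setminus X]+\rho[Z\cup R]-\rho[R]\ge\hat\rho(|X|+|Z|). \tag{5}$$

Side $I$ chooses $Z$ from $F\setminus R$. Apply Lemma 7.1 with the dual rank function $\rho^*(U)=|U|+\rho(\Omega\setminus U)-\rho(\Omega)$, which is also representable over $\mathbb F$. Since $\widehat{\rho^*}(m)=m(\Omega)+\hat\rho(-m)$, we obtain
$$\rho[R]-\rho[Z\cup R]\ge\hat\rho(-|Z|). \tag{6}$$
Adding (5) and (6) and using subadditivity proves the lemma. □

### 7.2 The Fano Matroid

Consider the Fano matroid with lines $125,\ 345,\ 136,\ 246,\ 147,\ 237,\ 567$, ordered by $1\succ2\succ\dots\succ7$.

**Theorem 7.3.** If $\mathbb F$ does not have characteristic two, no $\mathbb F$-gadget simulates this ordered matroid.

*Proof.* Let $\Omega$ be the set of lines, and put $Y_\omega=\omega\cup\{7\}$. The table gives the choices and our vectors $w_\omega$.

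| $\omega$ | Rejected element | Size of $X_\omega$ | $w_\omega$ |
|---|---|---|---|
| 125 | 5 | 3 | $(0,0,1)$ |
| 345 | 5 | 3 | $(1,-1,0)$ |
| 136 | 6 | 3 | $(0,1,0)$ |
| 246 | 6 | 3 | $(1,0,-1)$ |
| 147 | 7 | 2 | $(0,1,-1)$ |
| 237 | 7 | 2 | $(1,0,0)$ |
| 567 | 7 | 2 | $(1,-1,-1)$ |

For each of the points $1,\dots,6$, the vectors of the three lines through it have rank two. Point $7$ belongs to every offer. Hence $\rho[Y]=6\cdot2+3=15$.

The last three vectors have determinant $2\neq0$, so $\rho[Y\setminus X]=2+2+3=7$. The first three vectors form a base, so $\hat\rho(|X|)=9$. Since $15-7<9$, Lemma 7.2 excludes an $\mathbb F$-gadget. □

The same count excludes gadgets in the real setting. Indeed, applying the linear map $[U]\mapsto\rho(U)$ to Proposition 5.2 gives the same inequality, by the submodularity of $\rho$.

## A Basics on Networks and Presentations

### A.1 Transformations

For a network $D$, let $P(D)$ be the set of $x\in\mathbf R^S_+$ for which some flow within the bounds has net outflow *at least* $x(\sigma^{-1}(v))$ at every $v\in W$.

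**Lemma A.1.** If $Q(D)\ne\emptyset$, then $P(D)=\mathrm L(Q(D))$, and this set has a presentation. Its quotas are integers if the bounds are integers.

*Proof.* Clearly $\mathrm L(Q(D))\subseteq P(D)$. Let $\varphi$ be a flow for $x\in P(D)$, and let $\varphi_0$ be a flow for a point of $Q(D)$. Decompose $\varphi-\varphi_0$ conformally into paths and cycles. No path ends in $W\setminus\sigma(S)$. Subtract from $\varphi$ the paths that start there. The resulting flow respects the bounds and has net outflow zero on $W\setminus\sigma(S)$. Its net outflow has not decreased at any vertex of $\sigma(S)$. Thus $x\in\mathrm L(Q(D))$.

For the presentation, let $I$ be the arc set, let $J$ be the vertex set, and put $\pi=\sigma$. An arc $a$ has quota $u(a)-l(a)$ and is adjacent to its two ends. A flow $\varphi$ corresponds to sending $\varphi(a)-l(a)$ to the head and $u(a)-\varphi(a)$ to the tail. Give $v\in W$ the quota
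$$c(v)=\sum_{a\text{ leaving }v}u(a)-\sum_{a\text{ entering }v}l(a),$$
and give the sink the quota $\sum_au(a)$. The constraint at $v\in W$ is then the required bound on its net outflow. The flow $\varphi_0$ shows that $c(v)\ge0$. □

*Proof of Proposition 2.2.* Lemma A.1 gives a presentation of every flow polymatroid.

Conversely, take a presentation of $P$ and a witness $z_0$ for the zero vector. Form a network $D$ with $l=0$ and $\sigma=\pi$. For each $ij\in F$, it has an arc $i\to j$ of capacity $c(i)$ and an arc $j\to i$ of capacity $z_0(ij)$. Each $j\in J$ also has an arc to the sink of capacity $c(j)-z_0(\delta(j))$. Augmenting $z_0$ by a flow for $x\in Q(D)$ gives a witness for $x$. If $z$ is a witness for $x$, then $z-z_0$, together with saturated arcs to the sink, shows that $x\in P(D)=Q(D)$. Hence $P=Q(D)$.

Suppose that $P$ is a matroid and the quotas are integers. Then $z_0$ can be chosen integral. Replace the arcs of $D$ by parallel arcs of capacity one, and add an arc from a new vertex to $\sigma(e)$ for each $e\in S$. By flow integrality, the independent sets are those linked to the sink by arc-disjoint paths. Passing to the line digraph shows that the matroid is a gammoid.

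Finally, take a gammoid given by $V$ and $V_0$. Let $J=V$, and let $I$ consist of a copy $v'$ of each $v\in V\setminus V_0$. Join $v'$ to $v$ and to the out-neighbors of $v$. By the linking lemma of Ingleton and Piff [15], a set $X$ can be linked into $V_0$ exactly when $I$ can be matched into $V\setminus X$. With $\pi(e)=e$ and unit quotas, the integrality of the bipartite matching polytope shows that this is a presentation. □

### A.2 The Two Examples

*Proof of Proposition 2.3.* We may assume that all quotas are at most $|S|$.

In the laminar case, add $S$ as a class with quotas $0$ and $|S|$ if it is absent. Create a vertex for each element and each nonempty class. Join each element to the smallest class containing it by an arc with bounds $[0,1]$. Join each class to its parent, or to the sink if it is $S$, by an arc whose bounds are its quotas.

In the case of divisions, create arcs $e\to e'$ for each element $e$, and $e'\to v$ for each division $v$ accepting $e$, all with bounds $[0,1]$. Join each division to the sink by an arc whose bounds are its quotas.

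In both cases put $\sigma(e)=e$. By flow integrality, $Q(D)$ is the convex hull of the given family. Lemma A.1 yields a presentation of its lower extension with polynomially bounded integer quotas. The transformations in the proof of Proposition 2.2 convert it, in polynomial time, into one with unit quotas. □
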